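# The Size of Rank Summaries for Probabilistic Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits of a graphical model must be kept in order to estimate the rank of any assignment from its weight, with error at most an $\epsilon$ fraction of all assignments. Our models are Markov networks with Boolean variables and positive potentials whose logarithms are integers of total magnitude at most $2^B$. Let $L=\log_2(1/\epsilon)$ and $2L\le B\le L^{O(1)}$. For networks without edges, we show that the optimal size is $2^{\sqrt{2L}}$ bits, up to a factor polynomial in $L$. Trees require at least $2^{(2-o(1))\sqrt L}$ bits, and for every fixed treewidth the optimal size is $2^{\Theta(\sqrt L)}$. Summaries made of bins need $\Omega(1/\epsilon)$ bins on the same classes. For general pairwise networks, every summary scheme needs $(1/\epsilon)^{\Omega(1/\log\log(1/\epsilon))}$ bits. All the bounds are unconditional and concern space rather than time.

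## 1 Introduction

The rank of an assignment in a probabilistic graphical model is the number of assignments that are at most as probable. Smith *et al.* [2017] proposed answering rank queries from a **rank summary**, which is computed once and then used in place of the model. Their summary is a list of bins, produced by dynamic programming for independent networks and by Rank Variable Elimination for networks of low treewidth. Given the weight of an assignment, it interpolates a rank from the bins. They measure the error as a fraction of the total number of assignments.

We ask how far this data structure can be improved. Smith *et al.* suggest dynamic binning as one improvement. More generally, a summary could store moments, Fourier coefficients or a smaller model. The minimum over all such choices measures how many distinguishable shapes the curve of sorted probabilities can take.

For arbitrary data over a large enough universe, rank error $\epsilon$ requires $\Omega(1/\epsilon)$ bits (see [Gupta *et al.*, 2024]). Deterministic approximation schemes for counting knapsack solutions [Gopalan *et al.*, 2011] and for quantiles of joins [Tziavelis *et al.*, 2023] likewise depend polynomially on $1/\epsilon$. The closest work concerns covers for sums of independent random variables. Diakonikolas *et al.* [2016a] show that sums of $n$ variables on $\{0,\dots,k-1\}$ take $\log n+\Theta(k\log^2(1/\epsilon))$ bits to describe when $\epsilon\le1/\mathrm{poly}(k)$ and $n$ is large. Covers for Poisson multinomial distributions are bounded in [Diakonikolas *et al.*, 2016b; Daskalakis *et al.*, 2016]. These results do not settle our question. Their lower bounds vary the probabilities of the summands, whereas a rank counts all assignments equally. Their upper bounds grow with the range or dimension of the summands, which here can be exponential in the bit length of the weights.

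Write $L=\log(1/\epsilon)$. For Boolean networks with positive potentials and precision $B$ (defined in Section 2), we prove the following bounds on the number of bits. The lower bounds assume that $B\ge2L$ and that $\epsilon$ is small.

| Networks | Lower bound | Upper bound |
|---|---|---|
| Independent | $2^{\sqrt{2L}}/L^5$ | $(BL)^{O(1)}\,2^{\sqrt{2L}}$ |
| Fixed treewidth $w\ge1$ | $2^{(2-o(1))\sqrt L}$ | $B^{O_w(1)}\,2^{O_w(\sqrt L)}$ |
| Pairwise | $2^{L/(48\log L)}$ | $O(B\,2^L)$, by storing quantiles |

Our contributions are thus (i) explicit families of networks that limit every rank summary, however it is computed, and (ii) summaries of size $(1/\epsilon)^{o(1)}$, for fixed treewidth and $B\le L^{O(1)}$, which show that the first two limits have the right form. The first row also gives the metric entropy, in Kolmogorov distance, of integer-weighted sums of fair bits. To our knowledge, neither a subpolynomial upper bound nor a superpolylogarithmic lower bound was known for that class.

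Two strategies come from Diakonikolas *et al.* [2016a; 2016b]: separating distributions by a low-order moment, and truncating the logarithm of a Fourier transform. Other borrowed tools are credited where they are used.

## 2 Preliminaries and Notation

A Markov network $M$ has Boolean variables $X_1,\dots,X_n$ and potentials $\phi_1,\dots,\phi_m$. It gives an assignment $\omega$ a probability proportional to $\prod_i\phi_i(\omega)$. Its graph joins two variables when they share a potential. The network is *independent* if the graph has no edges, and *pairwise* if each potential has at most two variables.

Fix a base $c>1$, which may be arbitrarily close to 1. We say that $M$ has *precision* $B$ if $\phi_i=c^{f_i}$ for integer-valued functions $f_i$ with $\sum_i\max|f_i|\le2^B$. We place no bound on $n$. The *score* of $\omega$ is $f(\omega)=\sum_if_i(\omega)$.

Unless stated otherwise, probabilities and expectations refer to a **uniform** assignment. With $F_M(t)=\Pr[f\le t]$, we have
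$$\mathrm{rank}_M(\omega)=2^nF_M(f(\omega)).$$
Throughout, $\log$ has base 2, $0<\epsilon\le1/2$ and $L=\log(1/\epsilon)$. For vectors, $z^\alpha=\prod_jz_j^{\alpha_j}$, and $|\alpha|=\sum_j\alpha_j$ is the degree of this monomial.

### 2.1 Rank Summaries

**Definition.** A *summary scheme* with error $\epsilon$ for a class of networks assigns a bit string to each network $M$ in the class. A fixed decoder, given this string and the score $f(\omega)$ of any assignment, must return $\mathrm{rank}_M(\omega)/2^n$ to within $\epsilon$. The *size* of the scheme is the length of its longest string.

Let $S_w(\epsilon,B)$ be the minimum size for networks of precision $B$ and treewidth at most $w$. Define $S_{\rm pair}(\epsilon,B)$ in the same way for pairwise networks. Our lower bounds query only scores that are attained. Our upper bounds estimate $F_M(t)$ for every $t$.

Algorithm 2 of Smith *et al.* interpolates linearly between the smallest and largest weight in each bin. Its estimate is therefore affine in the weight on any interval that contains no bin endpoint. This limits every binning strategy.

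**Proposition 1.** *For $\epsilon<1/16$, there is an independent network of precision $\lceil2L\rceil$ on which such an estimate needs at least $1/(64\epsilon)$ bins to have error $\epsilon$.*

*Proof.* Take the largest $n$ with $2^{-n}>4\epsilon$, and let $f=\sum_{i=1}^n4^{i-1}X_i$. The scores form $2^{n-2}$ separated groups $\{t,t+1,t+4,t+5\}$. Suppose that no endpoint lies in $[c^t,c^{t+4}]$. Since $c^{t+4}-c^{t+1}\ge3(c^{t+1}-c^t)$, comparing the two increments of the estimate gives $2^{-n}+2\epsilon\ge3(2^{-n}-2\epsilon)$, which is false. So every group needs an endpoint, and there are at least $2^{n-3}\ge1/(64\epsilon)$ bins. □

## 3 A Lower Bound for Independent Markov Networks

In this section, we show that summaries of any form must be larger than every power of $L$, even when the network has no edges.

**Theorem 1.** *If $\epsilon$ is sufficiently small and $B\ge2L$, then $S_0(\epsilon,B)\ge2^{\sqrt{2L}}/L^5$.*

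We will pack several random integers into the digits of one score. Their joint moments are integers, so a sufficiently accurate summary reveals the low-order moments exactly. Lemma 1 makes this precise, and Lemma 2 supplies many networks with different moments.

Here and in Section 4, we view variables as signs in $\{-1,1\}$. For a positive integer $\sigma$, a *signed sum of scale $\sigma$* is an expression $\sum_ka_k\chi_k$ with integer coefficients satisfying $\sum_ka_k^2\le\sigma^2$. Each $\chi_k$ is a sign or a product of two distinct signs, and the $\chi_k$ must be mutually independent. The coordinates of a vector of signed sums may depend on one another. The *graph* of the vector joins the pairs of signs that are multiplied.

**Lemma 1.** *Let $L\ge3$ and $\tau=\lceil L\rceil$. Consider $2^N$ vectors $Z=(Z_1,\dots,Z_d)$, in each of which $Z_j$ is a signed sum of scale $\sigma_j$. Suppose that any two of them differ in a moment $\mathbb E Z^\alpha$ with $\alpha$ in a finite set $\mathcal A$. Put*
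$$\rho_j=2\tau^2\sigma_j,\qquad \Gamma=\prod_{j=1}^d(3\rho_j)\cdot\max_{\alpha\in\mathcal A}\rho^\alpha .$$
*If $16\Gamma\le1/\epsilon$, then there are $2^N$ pairwise networks of precision $\lceil2L\rceil$ on which every scheme with error $\epsilon$ has size at least $N$. Their graphs are those of the vectors, with isolated vertices added.*

*Proof.* For each $j$, add $6\tau^2\sigma_j^2$ fresh $0/1$ variables to $Z_j$ and subtract the same number of further fresh $0/1$ variables. Call the result $W_j$. We use three properties of $W$.

1. The maximum absolute values of the terms of $W_j$ sum to at most $\sigma_j^2+12\tau^2\sigma_j^2\le\rho_j^2$.
2. $W$ attains every integer vector $u$ with all $|u_j|\le\rho_j+1$, because $\rho_j+1+\sigma_j^2\le6\tau^2\sigma_j^2$.
3. By Hoeffding's inequality, $\Pr[|W_j|>\rho_j]\le2\exp(-\tau^2/2)\le2\epsilon^2$.

Let $Q_j=\prod_{i<j}(2\rho_i^2+1)$, and take the network with score $f=Q\cdot W$ and one potential per term. By the first property, $f$ determines $W$. The precision is as claimed, since $\sum_jQ_j\rho_j^2\le\Gamma^2\le2^{2L}$.

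Let $\mathcal B$ be the box of integer vectors with all $|u_j|\le\rho_j$. For $u\in\mathcal B$,
$$\Pr[W=u]=F_M(Q\cdot u)-F_M(Q\cdot u-1).$$
Since $Q_1=1$, both arguments are attained scores in every one of our networks. Suppose that the networks built from $Z$ and $Z'$ share a summary. Then $|\Pr[W=u]-\Pr[W'=u]|\le4\epsilon$ for all $u\in\mathcal B$.

Choose $\alpha\in\mathcal A$ at which the moments of $Z$ and $Z'$ differ, and then a coordinatewise minimal $\beta\le\alpha$ at which they differ. The added variables are independent of the signs and have the same law in both networks. The binomial expansion therefore gives
$$\mathbb EW^\beta-\mathbb EW'^\beta=\mathbb EZ^\beta-\mathbb EZ'^\beta .$$
The right side is a nonzero integer, because an integer polynomial in uniform signs has an integer mean. On the left, $\mathcal B$ contributes at most $4\epsilon\Gamma\le1/4$ in absolute value. Its complement contributes at most $2d\epsilon^2(\rho^\beta)^2\le2\epsilon^2\Gamma^2\le1/128$ to each expectation. This is a contradiction. All $2^N$ summaries are thus distinct, and one of them has at least $N$ bits. □

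For a positive even integer $D$, let $V$ be the set of nonnegative integer vectors with $D+1$ coordinates that sum to $D$. Then
$$4^D/(2D+1)\le|V|=\binom{2D}{D}\le4^D .$$
The following interpolation fact is classical.

**Lemma 2.** *For every $j\ge D$, the polynomials $(t\cdot v)^j$ in $t$, for $v\in V$, are linearly independent.*

*Proof.* If $\sum_va_v(t\cdot v)^j=0$, then comparing coefficients gives $\sum_va_vg(v)=0$ for every homogeneous polynomial $g$ of degree $j$. For $u\in V$, write $s=\sum_iy_i$ and take
$$g(y)=s^{j-D}\prod_i\prod_{0\le k<u_i}(y_i-ks/D).$$
This is nonzero at $v\in V$ exactly when $v\ge u$, that is, when $v=u$. Hence $a_u=0$. □

We also need that every odd Taylor coefficient of $\tanh$ is nonzero. This follows from $\tan'=1+\tan^2$, which makes all odd coefficients of $\tan$ positive.

*Proof of Theorem 1.* Let $D$ be the largest even integer at most $\sqrt{L/2}-2\log L$. Take one sign $x_v$ for each $v\in V$. For $I\subseteq V$, put $Z^I=\sum_{v\in I}x_vv$. Its graph has no edges, and its $D+1$ coordinates have scale $D2^D$. Moreover,
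$$\ln\mathbb E\exp(t\cdot Z^I)=\sum_{v\in I}\ln\cosh(t\cdot v).$$
The part of degree $D$ is a fixed nonzero multiple of $\sum_{v\in I}(t\cdot v)^D$. It is determined by the moments of degree at most $D$, and by Lemma 2 it determines $I$.

Apply Lemma 1 with $\mathcal A=\{\alpha:|\alpha|\le D\}$. For large $L$,
$$\log(16\Gamma)\le4+(2D+1)\bigl(D+\log(6\tau^2D)\bigr)\le2(D+2\log L)^2\le L .$$
The size is therefore at least $|V|\ge2^{\sqrt{2L}}/\bigl(16L^4(2D+1)\bigr)\ge2^{\sqrt{2L}}/L^5$. □

## 4 Lower Bounds for Markov Networks with Edges

Edges allow a few coordinates to single out many more variables. We say that a set of monomials in the coordinates of $Z$, called *tests*, *resolves* the signs $z_1,\dots,z_N$ if the following holds: the only linear form $g$ in these signs with $\mathbb E[Tg]=0$ for all tests $T$ is $g=0$.

Given such tests, append to $Z$ a *final coordinate* $P_I=\sum_{i\in I}z_i$, where $I\subseteq\{1,\dots,N\}$. Any two of the resulting $2^N$ vectors differ in a moment $\mathbb E[TP_I]$. By Lemma 1, it then remains only to bound $\Gamma$.

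### 4.1 Trees

**Theorem 2.** *If $B\ge2L$, then $S_1(\epsilon,B)\ge2^{(2-o(1))\sqrt L}$ as $\epsilon\to0$.*

*Proof.* Take a tree of depth $H$ in which the children of each internal vertex are indexed by $V$, and put a sign on every vertex. The root sign is a coordinate, and as a test it resolves itself.

Suppose that the tests $T$ resolve the signs $x_i$ at depth $\ell-1$, and let $z_{iv}$ be the signs at depth $\ell$. Add the $D+2$ coordinates
$$A=\sum_{i,v}x_iz_{iv},\qquad U=\sum_{i,v}z_{iv}\,v .$$
The new tests are $U^\alpha$ for $|\alpha|\le D+1$, and $TAU^\alpha$ for $|\alpha|\le D$. We show that they resolve the $z_{iv}$.

Let $g=\sum_{i,v}a_{iv}z_{iv}$ be orthogonal to all new tests. Write $\mu(t)=\mathbb E\exp(t\cdot U)$ and $s_v=\tanh(t\cdot v)$. Then
$$\mathbb E[g\exp(t\cdot U)]=\mu(t)\sum_{i,v}a_{iv}s_v .$$
This series vanishes through degree $D+1$, and $\mu(0)=1$. Lemma 2 with $j=D+1$ gives $\sum_ia_{iv}=0$ for each $v$.

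Next let $R_i=\sum_vz_{iv}$. We have $\mathbb E[TAU^\alpha g]=\sum_i\mathbb E[Tx_i]\,\mathbb E[R_iU^\alpha g]$. Since the old tests resolve the $x_i$, it follows that $\mathbb E[R_iU^\alpha g]=0$ for all $i$ and $|\alpha|\le D$. On the other hand,
$$\frac{\mathbb E[R_ig\exp(t\cdot U)]}{\mu(t)}=\Bigl(\sum_vs_v\Bigr)\Bigl(\sum_{i',v}a_{i'v}s_v\Bigr)+\sum_va_{iv}(1-s_v^2).$$
The first product is zero by the previous paragraph. Since $1-\tanh^2=\tanh'$ has a nonzero coefficient in degree $D$, Lemma 2 gives $a_{iv}=0$.

Now append the final coordinate on the $N=|V|^H$ leaves. The graph is the tree itself. The coordinates added at depth $\ell$ have scale $D2^{D\ell}$, and every test has degree at most $D+1$ in them. Fix $a<1$ and take both $D$ and $H$ equal to $(1+o(1))(aL)^{1/4}$. Then
$$\log\Gamma\le\sum_{\ell=1}^H(2D+3)\bigl(D\ell+O(\log L)\bigr)+2DH+O(\log L)=(a+o(1))L .$$
So Lemma 1 applies for large $L$, with $\log N=(2-o(1))\sqrt{aL}$. As $a<1$ was arbitrary, the theorem follows. □

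### 4.2 Pairwise Networks

Without a bound on treewidth, three new coordinates suffice to square the number of resolved signs.

**Theorem 3.** *If $\epsilon$ is sufficiently small and $B\ge2L$, then $S_{\rm pair}(\epsilon,B)\ge2^{L/(48\log L)}$.*

*Proof.* We build a gadget of level $\ell$ whose tests resolve $N_\ell=2^{2^\ell}$ signs. At level 0 there are two signs, each of which is both a coordinate and a test.

For level $\ell+1$, take two disjoint gadgets of level $\ell$. Let their tests $T$ and $T'$ resolve the signs $x_i$ and $y_j$, respectively. Introduce fresh signs $z_{ij}$ and the coordinates
$$A=\sum_{i,j}x_iz_{ij},\qquad A'=\sum_{i,j}y_jz_{ij},\qquad C=\sum_{i,j}z_{ij}.$$
Each is a signed sum of scale $N_\ell$. The new tests are the products $TT'AA'C$.

Write $R_i=\sum_jz_{ij}$ and $R'_j=\sum_iz_{ij}$. For a linear form $g$ in the new signs,
$$\mathbb E[TT'AA'Cg]=\sum_{i,j}\mathbb E[Tx_i]\,\mathbb E[T'y_j]\,\mathbb E[R_iR'_jCg].$$
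If this vanishes for all $T$ and $T'$, then the resolving property of the two gadgets gives $\mathbb E[R_iR'_jCg]=0$ for all $i,j$. Counting the ways to pair four signs shows that
$$\mathbb E[R_iR'_jCz_{i'j'}]=1+N_\ell[i=i']+N_\ell[j=j']-2[i=i'][j=j'] .$$
With $J$ the all-ones matrix, this is the matrix
$$J\otimes J+N_\ell(\mathrm{Id}\otimes J+J\otimes\mathrm{Id})-2\,\mathrm{Id}\otimes\mathrm{Id}.$$
Its eigenvalues are $-2$, $N_\ell^2-2$ and $3N_\ell^2-2$. None is zero, so $g=0$.

Append the final coordinate to a gadget of level $H\ge1$, and put $s=2^H$, so that $N_H=2^s$. There are at most $5s$ coordinates, and each occurs at most once in a test. For $1\le\ell\le H$, there are $3s/2^\ell$ coordinates with squared scale $N_\ell$, and these squared scales multiply to $2^{3s}$. Hence
$$\Gamma\le\prod_j3\rho_j^2\le(12\tau^4)^{5s}\,2^{s(3H+1)} .$$
For large $L$ and $s\le L$, this gives $\log(16\Gamma)\le24s\log L$. Let $s$ be the largest power of two at most $L/(24\log L)$, and apply Lemma 1. □

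## 5 Summarizing Ranks in Independent Markov Networks

We now show that the constant in the exponent of Theorem 1 is exact.

**Theorem 4.** *$S_0(\epsilon,B)\le(2BL)^{O(1)}\,2^{\sqrt{2L}}$.*

Our summary stores a few weights explicitly and replaces the rest by moments. We first develop the tools, which are also used in Section 6.

**Fourier transform.** Put $q=2^{B+1}+1$, $b=B+2$ and $e(x)=\exp(2\pi ix)$. A *frequency* is an integer $\xi$ with $1\le\xi\le2^B$. For an integer random variable $Y$, write $\widehat Y(\xi)=\mathbb E\,e(\xi Y/q)$. For a function $\psi$ on frequencies, let
$$\|\psi\|=\sum_\xi|\psi(\xi)|/\xi .$$
Note that $\sum_\xi1/\xi\le b$. For integers $t\in[-2^B,2^B]$, Fourier inversion gives
$$F_M(t)=\frac1q\sum_{|\xi|\le2^B}\widehat f(\xi)\sum_{z=-2^B}^te(-\xi z/q).$$
For $\xi\ne0$, the inner sum has modulus at most $q/(2|\xi|)$. Also $\widehat f(0)=1$ and $\widehat f(-\xi)=\overline{\widehat f(\xi)}$. It therefore suffices to describe a function $\psi$ with $\|\widehat f-\psi\|\le\epsilon$.

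**Dissociated families.** Let $\theta(z)\in(-1/2,1/2)$ be the representative of $z/q$ modulo 1. A family of elements of $\mathbb Z_q$ is *dissociated* if its subset sums are distinct (see [Tao and Vu, 2006]). Such a family has at most $b$ members. If $E$ is a maximal dissociated subfamily of some family, then every member $z$ of the latter is a $\{0,\pm1\}$-combination of $E$. Thus
$$|\theta(\xi z)|\le\sum_{y\in E}|\theta(\xi y)|,\qquad\theta(\xi z)^2\le b\sum_{y\in E}\theta(\xi y)^2.\tag{1}$$

**Parameters.** Given an integer $\lambda\ge1$, set
$$\gamma=2^{-\lambda},\quad\kappa=\lceil\sqrt{\lambda/2}\,\rceil,\quad K=2^\kappa,\quad h=2\kappa+8,\quad\eta=\frac1{3hK}.$$
Both $K^2$ and $2^h$ are $O(2^{\sqrt{2\lambda}})$. Moreover,
$$K^{h-2}=2^{2\kappa^2}64^\kappa\ge6h/\gamma.\tag{2}$$
For a set $R$ of frequencies, let $G(R)=\{z\in\mathbb Z_q:|\theta(\xi z)|\le\eta\text{ for all }\xi\in R\}$.

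The next lemma trades dimension against degree. If the frequencies in $R$ span many dimensions, then they are sparse, and a low degree is accurate enough. Bounding a set of frequencies through the growth of its sums is an idea of Halász [1977].

**Lemma 3.** *For every set $R$ of frequencies, there is a function $d:R\to\{0,\dots,h\}$ with the following properties.*

1. *$\sum_{\xi\in R}K^{1-d(\xi)}/\xi\le b\gamma$.*
2. *Every multiset $A$ in $G(R)$ has a fingerprint of $O\bigl(b2^h(hb+\log(1+|A|))\bigr)$ bits. Together with $R$, it determines $\sum_{z\in A}\theta(\xi z)^j$ for all $\xi\in R$ and $1\le j\le d(\xi)$.*

*Proof.* For each power of two $T$, let $R_T=R\cap[T,2T)$. At most $b$ of these sets are nonempty. Let $r$ be the smaller of $h$ and the real rank of the matrix $(\theta(\xi z))_{\xi\in R_T,\,z\in G(R)}$. Put $d(\xi)=h-r$ on $R_T$. We claim that
$$|R_T|\,K^r\le6hKT.\tag{3}$$

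This is clear if $r=0$. Otherwise, choose $r$ independent columns, and let $u(\xi)\in\mathbb R^r$ be the restriction of row $\xi$ to them. Choose $\xi_1,\dots,\xi_r\in R_T$ to maximize $|\det(u(\xi_1),\dots,u(\xi_r))|$. By Cramer's rule, every $u(\xi)$ has coefficients in $[-1,1]$ in this basis. Consider the map
$$(\xi,k)\mapsto\xi+3\sum_jk_j\xi_j\qquad\text{on }R_T\times\{0,\dots,K-1\}^r .$$
If $(\xi,k)$ and $(\xi',k')$ have the same image, then
$$u(\xi)-u(\xi')+3\sum_j(k_j-k'_j)u(\xi_j)$$
is an integer vector. Its entries have absolute value at most $(2+3r(K-1))\eta<1$, so it is zero. Comparing coefficients gives $3|k_j-k'_j|\le2$. Hence $k=k'$ and $\xi=\xi'$. The map is thus injective, and its values lie in $[1,6hKT]$. This proves (3).

By (3) and (2), each $R_T$ contributes at most $6hK^{2-h}\le\gamma$ to the sum in part 1.

For part 2, nothing is needed when $r=h$. When $r<h$, the rows $\xi_1,\dots,\xi_r$ span all rows of the matrix, with coefficients that depend only on $R$. Store the integers
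$$\sum_{z\in A}\prod_{j=1}^r\bigl(q\,\theta(\xi_jz)\bigr)^{\alpha_j}\qquad\text{for }|\alpha|\le h-r .$$
There are $\binom hr\le2^h$ of them, each of absolute value at most $|A|q^h$. The multinomial theorem recovers the required sums. □

*Proof of Theorem 4.* Write $f=a_0+\sum_ia_iX_i$ with $X_i\in\{0,1\}$, and discard the zero weights. At most $2^B$ weights remain. We have
$$\widehat f(\xi)=e(\xi a_0/q)\prod_ie\bigl(\theta(\xi a_i)/2\bigr)\cos\bigl(\pi\theta(\xi a_i)\bigr).\tag{4}$$

Take $\lambda=\lceil L+\log(2b)\rceil$. For $\lceil b\lambda/\eta^2\rceil$ rounds, remove a maximal dissociated subfamily from the remaining weights. (This is analogous to peeling off spanning forests, as in [Nagamochi and Ibaraki, 1992].) Let $U$ consist of the removed weights and $A$ of the others. Define
$$R=\Bigl\{\xi:\sum_{a\in U}\theta(\xi a)^2\le\lambda\Bigr\}.$$
For each $\xi\in R$, some round contributes at most $\eta^2/b$ to this sum. So $A$ lies in $G(R)$, by (1).

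The summary consists of $a_0$, $U$ and the fingerprint of $A$. Since $U$ determines $R$, the decoder can read the fingerprint. The length is $(b\lambda)^{O(1)}(K^2+2^h)$. This is within the stated bound, because $\sqrt{2\lambda}\le\sqrt{2L}+O(\log b)$.

It remains to define $\psi$. For $\xi\notin R$, set $\psi(\xi)=0$. The error is at most $\gamma$, since $\cos(\pi\theta)\le2^{-\theta^2}$. For $\xi\in R$ with $d(\xi)\le1$, also set $\psi(\xi)=0$. The error is then at most $1\le K^{1-d(\xi)}$.

Now let $\xi\in R$ with $d=d(\xi)\ge2$. The decoder knows the phase in (4), and it knows the cosines for $U$. The product formula for the cosine gives
$$-\ln\cos(\pi\theta)=\sum_{k\ge1}c_k\theta^{2k},\qquad c_k=\frac1k\sum_{j\ge0}(j+\tfrac12)^{-2k},$$
so $0<c_{k+1}\le4c_k$. The fingerprint determines
$$P=\sum_{a\in A}\sum_{1\le k\le d/2}c_k\,\theta(\xi a)^{2k}.$$
Since $4\theta(\xi a)^2\le K^{-2}\le1/4$ for $a\in A$, the omitted terms sum to at most $2K^{1-d}P$. Define $\psi(\xi)$ by replacing the product of the cosines for $A$ in (4) with $\exp(-P)$. The error is at most $2K^{1-d}P\exp(-P)\le K^{1-d}$.

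Lemma 3 now gives $\|\widehat f-\psi\|\le2b\gamma\le\epsilon$. □

Theorems 2 and 4 together show that, for $2L\le B\le L^{O(1)}$, trees need a strictly larger constant in the exponent than independent networks.

## 6 Summarizing Ranks over Tree Decompositions

In this section, we extend the upper bound to fixed treewidth, at the cost of a larger constant in the exponent. All implicit constants may depend on $w$.

**Theorem 5.** *For every fixed $w$, $S_w(\epsilon,B)\le B^{O(1)}\,2^{O(\sqrt L)}$.*

We will walk down a tree decomposition, expanding a few nodes at each depth and replacing the other subtrees by fingerprints. Lemmas 4 and 5 describe a subtree at the frequencies where its phase is nearly constant. Lemma 6 finds a subtree for which the other frequencies do not matter.

Put $k=3w+3$. A *local sum* is a sum of integer-valued functions, each depending on at most $k$ Boolean variables. Our first lemma uses the random subcube interpolation developed for local decoding [Bafna *et al.*, 2020; Amireddy *et al.*, 2025].

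**Lemma 4.** *Let $g$ be a local sum, let $u\ge1$ be an integer, and put $C_u=2(2ku+1)^k$. Then*
$$\Pr\Bigl[|\theta(g)|>C_u\sqrt{\mathbb E\,\theta(g)^2}\Bigr]<2^{-u}.$$

*Proof.* Suppose that this event $\mathcal E$ has probability $p\ge2^{-u}$. Draw $x$ uniformly from $\mathcal E$. Independently, place each variable in one of $2ku$ buckets uniformly at random. For a set $J$ of buckets, let $x^J$ be $x$ with the variables in those buckets flipped. Then $g(x^J)$ has degree at most $k$ in the indicator vector of $J$. Fix a set $J_0$ of $ku$ buckets. Newton interpolation at $J_0$ gives
$$g(x)=\sum_{I\subseteq J_0,\,|I|\le k}\ \sum_{I'\subseteq I}(-1)^{|I\setminus I'|}g(x^{J_0\setminus I'}),\tag{5}$$
a sum of at most $(2ku+1)^k$ terms.

Each point on the right arises by flipping the variables of $x$ independently with probability $(1-\rho)/2$, for some $0\le\rho\le1/u$. Its density relative to the uniform distribution is $T_\rho1_{\mathcal E}/p$, where $T_\rho$ is the noise operator. The hypercontractive inequality states that $\|T_\rho v\|_2\le\|v\|_{1+\rho^2}$ for every real function $v$ on the cube [O'Donnell, 2014]. So this density has 2-norm at most $p^{-\rho^2}\le2$.

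By Cauchy–Schwarz, each term $y$ of (5) satisfies $\mathbb E|\theta(y)|\le2\sqrt{\mathbb E\,\theta(g)^2}$. The mean of $|\theta(g)|$ on $\mathcal E$ is therefore at most $C_u\sqrt{\mathbb E\,\theta(g)^2}$, contradicting the definition of $\mathcal E$. □

From now on, let $u=b+\lambda$ and $\delta=(\eta/(bC_u))^2$. For a local sum $Y$ with an independent copy $Y'$, put
$$\Delta_Y(\xi)=\mathbb E\,\theta\bigl(\xi(Y-Y')\bigr)^2 .$$
Since $\cos(2\pi\theta)\le1-8\theta^2$ for $|\theta|\le1/2$, we have $|\widehat Y|^2\le1-8\Delta_Y$. Hence
$$|\widehat Y(\xi)|\le1-\Delta_Y(\xi).\tag{6}$$

**Lemma 5.** *For every local sum $Y$, a string of $(b\lambda)^{O(1)}2^h$ bits describes a function $\psi_Y$ with $|\psi_Y|\le1$ and*
$$\sum_{\xi:\,\Delta_Y(\xi)\le\delta}|\widehat Y(\xi)-\psi_Y(\xi)|/\xi\le5b\gamma .$$

*Proof.* Let $R_0=\{\xi:\Delta_Y(\xi)\le\delta\}$, and let
$$G_0=\{z\in\mathbb Z_q:|\theta(\xi z)|\le\eta/b\text{ for all }\xi\in R_0\}.$$
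Lemma 4 and a union bound give $\Pr[Y-Y'\notin G_0]\le\gamma$. Fix $y_0\in\mathbb Z_q$ with $\Pr[Y-y_0\notin G_0]\le\gamma$.

Round the probabilities $\Pr[Y-y_0\equiv z]$, for $z\in G_0$, down to multiples of $2^{-u}$, and move all remaining mass to $0\in G_0$. The result is the uniform distribution on a multiset $A$ in $G_0$ of size $2^u$. Its total variation distance from the law of $Y-y_0$ modulo $q$ is at most $\gamma+q2^{-u}\le2\gamma$.

Let $E$ be a maximal dissociated subset of $G_0$, and put
$$R=\{\xi:|\theta(\xi z)|\le\eta/b\text{ for all }z\in E\}.$$
Then $R_0\subseteq R$, and $G_0\subseteq G(R)$ by (1). Store $y_0$, $E$ and the fingerprint of $A$. For $\xi\in R$, the decoder can compute
$$e(\xi y_0/q)\,2^{-u}\sum_{z\in A}\sum_{j=0}^{d(\xi)}\frac{(2\pi i\,\theta(\xi z))^j}{j!}.$$
Since $2\pi\eta\le1/K$, this is within $4\gamma+K^{-d(\xi)}$ of $\widehat Y(\xi)$. Let $\psi_Y(\xi)$ be its projection onto the unit disc, which does not increase the error. Let $\psi_Y=0$ outside $R$. Lemma 3 completes the proof. □

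Discard the potentials with $f_i=0$ and the unused variables, so that $n\le(w+1)2^B$. Every graph with $n$ vertices and treewidth at most $w$ has a rooted binary tree decomposition of depth $O(\log n)$ and width at most $3w+2$ [Bodlaender and Hagerup, 1998]. Fix one. It has depth $O(b)$, and its bags $\mathcal X_t$ have size at most $k$. Assign each $f_i$ to one node whose bag contains its scope.

For an assignment $\beta$ to $\mathcal X_t$, let $Y_{t,\beta}$ be the sum of the $f_i$ in the subtree of $t$, with $\mathcal X_t$ fixed to $\beta$. This is a local sum. For a full assignment $\omega$, we write $Y_{t,\omega}$ when $\beta$ is the restriction of $\omega$.

**Definition.** A node $t$ is *redundant* in a set $\mathcal L$ of nodes containing it if, whenever $\Delta_{Y_{t,\beta}}(\xi)>\delta$,
$$\mathbb E_\omega\Bigl[\prod_{s\in\mathcal L\setminus\{t\}}|\widehat Y_{s,\omega}(\xi)|\ \Big|\ \omega\text{ extends }\beta\Bigr]\le\gamma .$$

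**Lemma 6.** *There is a number $m_0\le(b\lambda)^{O(1)}2^{O(\sqrt\lambda)}$ such that every set of more than $m_0$ nodes has a redundant member.*

*Proof.* Put $\Lambda=2^k\lambda$, $m_1=\lfloor\Lambda b^2/\delta^2\rfloor+1$ and $m_0=(k+1)!\,(2^km_1)^{k+1}$. Suppose that $|\mathcal L|>m_0$ and that each $t\in\mathcal L$ has a pair $(\beta_t,\xi_t)$ violating the definition. Write $Y_t=Y_{t,\beta_t}$ and $\Delta_t=\Delta_{Y_t}$.

The sunflower lemma says that, among more than $j!(a-1)^j$ distinct sets of size $j$, there are $a$ sets whose pairwise intersections all coincide [Erdős and Rado, 1960]. Apply it after padding each bag to size $k+1$ with private elements. Then keep the nodes having the most frequent restriction of $\beta_t$ to the common intersection. This gives a set $\mathcal S$ of $m_1$ nodes whose bags meet only in a common core, on which the $\beta_t$ agree.

Fix $t\in\mathcal S$ and condition on $\beta_t$. The assignments to the other bags of $\mathcal S$ are independent, and the one at $s$ equals $\beta_s$ with probability at least $2^{-k}$. By (6),
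$$\gamma<\prod_{s\in\mathcal S\setminus\{t\}}\bigl(1-2^{-k}\Delta_s(\xi_t)\bigr).$$
Every $t\in\mathcal S$ therefore satisfies
$$\Delta_t(\xi_t)>\delta,\qquad\sum_{s\in\mathcal S\setminus\{t\}}\Delta_s(\xi_t)\le\Lambda.\tag{7}$$

Form $J\subseteq\mathcal S$ by including each node independently with probability $p=\delta/(2\Lambda b)$. Draw independent samples $z_t$ of $Y_t-Y_t'$, and choose a maximal dissociated subfamily of $(z_t)_{t\in J}$. Use $\theta^2\le1/4$ for its at most $b$ members, and use (1) for the others. This gives
$$\sum_{t\in J}\theta(\xi_tz_t)^2\le\frac b4+b\sum_{s,t\in J,\ s\ne t}\theta(\xi_tz_s)^2 .$$
Taking expectations and using (7), we obtain
$$pm_1\delta\le b/4+bp^2m_1\Lambda=b/4+pm_1\delta/2 .$$
Thus $m_1\le\Lambda b^2/\delta^2$, a contradiction. □

*Proof of Theorem 5.* We maintain sets of *expanded*, *closed* and *live* nodes. Let $g_t$ be the sum of the $f_i$ assigned to node $t$, and define
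$$\psi(\xi)=\mathbb E_\omega\Bigl[\prod_{t\text{ expanded}}e(\xi g_t(\omega)/q)\prod_{t\text{ closed}}\psi_{Y_{t,\omega}}(\xi)\prod_{t\text{ live}}\widehat Y_{t,\omega}(\xi)\Bigr].$$
Each factor depends only on the bag of its node and has modulus at most 1. Initially only the root is live, so $\psi=\widehat f$. We process the depths in order, using two steps at each depth.

**Close step.** While there are more than $m_0$ live nodes, close one that is redundant among the currently live nodes. By redundancy, closing $t$ changes $\psi(\xi)$ by at most
$$\mathbb E_\beta\Bigl[\,[\Delta_{Y_{t,\beta}}(\xi)\le\delta]\cdot|\widehat Y_{t,\beta}(\xi)-\psi_{Y_{t,\beta}}(\xi)|\,\Bigr]+2\gamma .$$
By Lemma 5, the norm of this change is at most $7b\gamma$.

**Expand step.** Expand each remaining live node $t$, and make its children live. The running intersection property gives
$$\widehat Y_{t,\beta}(\xi)=\mathbb E_\omega\Bigl[e(\xi g_t(\omega)/q)\prod_{s\text{ child of }t}\widehat Y_{s,\omega}(\xi)\ \Big|\ \omega\text{ extends }\beta\Bigr].$$
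The variables averaged in this identity occur in no other current factor. So $\psi$ does not change.

At most $2m_0$ nodes become live at each depth, for a total of $O(bm_0)$. At the end no node is live, and
$$\|\widehat f-\psi\|=O(b^2m_0\gamma)\le(b\lambda)^{O(1)}2^{O(\sqrt\lambda)-\lambda}.$$
This is at most $\epsilon$ for $\lambda=\lceil C(L+\log b)\rceil$, where $C$ is a sufficiently large constant.

The summary stores the bags of the expanded and closed nodes, the table $g_t$ of each expanded node, and the at most $2^k$ strings from Lemma 5 for each closed node. These determine $\psi$. Their total length is $(b\lambda)^{O(1)}2^{O(\sqrt\lambda)}\le B^{O(1)}2^{O(\sqrt L)}$. □

## 7 Conclusion

We have determined how far rank summaries can be compressed for Boolean networks with positive potentials, fixed treewidth and precision $2L\le B\le L^{O(1)}$. Binning needs $\Omega(1/\epsilon)$ bins, whereas the optimum is $2^{\Theta(\sqrt L)}$ bits. For independent networks, the optimum is $2^{\sqrt{2L}}$ up to a power of $L$. General pairwise networks need exponent $\Omega(L/\log L)$, so treewidth affects the size of a summary even when computation is free.

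Our summaries estimate ranks from scores. Unlike bins, they keep no example assignments, and we make no claim that they are faster to compute. Two questions remain open: whether the constant 2 in Theorem 2 is exact for every fixed positive treewidth, and whether pairwise networks of the same precision have summaries of size $(1/\epsilon)^{o(1)}$.
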